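# Lower Bounds for Iterative Rounding of the Directed-Component LP for Steiner Tree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\ln(4)+\varepsilon$ approximation for Steiner tree of [Byrka, Grandoni, Rothvoß, Sanità, STOC'10] repeatedly solves an LP over components with at most $k$ terminals, samples a component with probability proportional to its LP value, and contracts it. It is natural to try to improve or derandomize this algorithm by choosing the component differently, for instance by favoring large values.

In this paper we show how little freedom there is in this choice. Suppose that a component of value $x$ is sampled with probability proportional to $\omega(x)$, for a fixed positive monotone function $\omega$. As $k\to\infty$, the approximation ratio stays bounded away from 2 if $\omega(x)=\Theta(x)$, and tends to 2 otherwise. In particular, it tends to 2 for $\omega(x)=x^p$ with any $p\ne1$. It also tends to 2 for every rule that sees only the LP solutions and uses a bounded number of random bits per iteration. These lower bounds are tight, and they hold however ties between LP optima are broken.

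We also show that the algorithm's $73/60$ guarantee on quasi-bipartite graphs is tight if the LP solver may return any optimal extreme point. In that setting no other way of choosing from the LP support does better.

## 1. INTRODUCTION

An instance of the *Steiner tree* problem is an undirected graph $G$ with positive rational edge costs $c$ and a set $R$ of terminals. The other nodes are *Steiner nodes*. The goal is a cheapest tree containing $R$, whose cost we denote by $opt$. A cheapest spanning tree on $R$ in the metric closure, called a minimum *terminal spanning tree*, costs at most $2\,opt$. Approximation within $96/95$ is NP-hard [5].

Byrka, Grandoni, Rothvoß and Sanità [2, 3] obtained the ratio $\ln(4)+\varepsilon$ from the following relaxation. Fix a root $r\in R$ and an integer $k\ge2$. A *component* $C$ is a set $K$ of between 2 and $k$ terminals, one of which is its *sink*; the others are its *sources*. Its cost $c(C)=c(K)$ is that of an optimal Steiner tree on $K$. It is *full* if the terminals of this tree are exactly its leaves. We say that $C$ *crosses* $U$ if $U$ contains a source of $C$ but not its sink.

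$$\min\ \sum_C c(C)x_C\quad\text{s.t.}\quad \sum_{C\text{ crosses }U}x_C\ge1\quad\forall\,\emptyset\ne U\subseteq R\setminus\{r\},\qquad x\ge0.\tag{$k$-DCR}$$

The optimal value $L$ satisfies $L\le(1+1/\lfloor\log_2k\rfloor)\,opt$ [1, 2].

> (1) While there is more than one terminal:
>
>   (1a) Find an optimal solution $x$ of $k$-DCR for the current instance.
>
>   (1b) Use a *rule* to choose a component $C$ with $x_C>0$.
>
>   (1c) Buy $C$ and merge its terminals into one node.
>
> (2) Return the components bought.

**Figure 1: Iterative rounding with an arbitrary rule.**

The algorithm of [2] is the scheme of Figure 1 with the rule that samples $C$ with probability proportional to $x_C$. On *quasi-bipartite* graphs, where no two Steiner nodes are adjacent, its ratio is at most $73/60+\varepsilon$ for large $k$ [3].

Proportional sampling is what the analysis needs, but it is not obviously what the algorithm needs. Classical iterative rounding [12] would choose the largest variable, and one could interpolate by sampling proportionally to $x_C^p$. We ask how far the results of [2, 3] can be improved by changing the rule.

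### 1.1 Our Results and Techniques

The cost of a run is the total cost of the components bought. (Our lower bounds count no edge twice, so they also hold for the union.) The *ratio* of a rule, for a given $k$, is the supremum over all instances of its expected cost divided by $opt$. No rule has ratio above 2 (Corollary 11).

Our main result determines which monotone weightings do better when $k$ is large.

**Theorem 1.** *Let $\omega:(0,1]\to(0,\infty)$ be monotone, and sample $C$ with probability proportional to $\omega(x_C)$.*

*(a) If $\omega(x)/x$ varies by at most a factor $\lambda$ on $(0,1]$, the expected cost is at most $\big(1+\lambda\ln(1+1/\lambda)\big)L$. This factor is smaller than 2.*

*(b) If there is no such $\lambda$, then for every $\varepsilon>0$ and all $k\ge k_0(\omega,\varepsilon)$ the ratio is at least $2-\varepsilon$.*

Thus, as $k\to\infty$, the weight $x$ gives at most $\ln(4)$, while $x^{0.99}$ and $x^{1.01}$ both give 2.

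The second result concerns the need for randomness. A rule is *oblivious* if the distribution of its choice depends only on $k$, on the LP solutions seen so far, and on its earlier choices. It sees the terminal set, sink and value of every component, but neither the graph nor the costs. It has *entropy at most $b$* if this distribution always has Shannon entropy at most $b$ bits. This covers deterministic rules and rules that use $b$ fresh random bits per iteration.

**Theorem 2.** *For every $b$, every $\varepsilon>0$ and all $k\ge k_0(b,\varepsilon)$, every oblivious rule of entropy at most $b$ has ratio at least $2-\varepsilon$.*

In the instances for both theorems, the LP optimum is unique in every iteration that we charge, and it uses only full components. The thresholds $k_0$ are very large. For the rule that picks the largest variable we prove the quantitative bound $2-O(k^{-1/3}\log^2k)$ (Theorem 9).

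The third result applies to every rule, including proportional sampling and rules that know the whole instance.

**Theorem 3.** *For every $\varepsilon>0$ and all $k\ge k_0(\varepsilon)$, every run of every rule costs at least $(73/60-\varepsilon)\,opt$ on each of the following instances:*

*(a) a quasi-bipartite instance with unit costs, provided that Step (1a) returns suitable optimal extreme points;*

*(b) an instance that becomes quasi-bipartite after contracting edges of total cost at most $\varepsilon\cdot opt$, whichever optimal solutions are returned.*

The extreme points in (a) use components that are not full, which $k$-DCR as defined above allows. We do not determine whether $\ln(4)$ is tight for proportional sampling on general graphs.

The main obstacle is that the LP is solved again after each contraction, so it can repair a bad choice. We overcome this with a Realization Lemma (Section 2). Take a tree of optimal solutions to a weighted set cover problem, one for each sequence of earlier choices. By adding terminals of negligible cost, the lemma makes each of them the unique optimum of $k$-DCR at the right moment. It also lets us split LP values into small pieces and make different components look alike.

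We apply the lemma to a star with $n$ leaves and a gadget of cost $O(\log^2n)$. The gadget keeps one wasteful component in the support for $n$ consecutive iterations (Sections 3 and 4). Theorem 3 uses a different set system, built from sunflowers (Section 5).

### 1.2 Related Work

Rajagopalan and Vazirani [18] observed that rounding single edges of the bidirected cut relaxation does not give good approximations. The component relaxations look more promising in this respect, since their basic solutions are sparse [4]. The deterministic $\ln(4)+\varepsilon$ algorithms of [3] and of Goemans, Olver, Rothvoß and Zenklusen [7] both consult the costs. Theorem 2 shows that a deterministic rule in the scheme of Figure 1 must look beyond the LP solutions. Rounding without knowledge of the objective was studied, in a one-shot setting, by Feige, Feldman and Talgam-Cohen [6].

Skutella's graph shows that the integrality gap of $k$-DCR is at least $8/7$ for large $k$ [14, 2]. Hyatt-Denesik, Jabal Ameli and Sanità [11] prove limits of the witness tree analysis of [2]. Those limits concern the analysis and do not bound the cost of the algorithm from below. Lower bounds for the relative greedy algorithm appear in [10].

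The ratio $\ln(4)$ was recently improved by other algorithms [9, 15]. Li, Zeng, Zhang and Zhang [15] reach $1.288$ and prove a lower bound of $607/480$ for their own algorithm. This is the closest earlier lower bound that we know. Their algorithm rounds a different LP and solves it only once.

The constant $73/60$ is also the guarantee of the greedy algorithm of Gröpl, Hougardy, Nierhoff and Prömel [8] on uniformly quasi-bipartite graphs. The prices $\frac14,\frac13,\frac12,1$ in Section 5 are those of the classical bad example for greedy set cover [13]. The new step there is forcing an optimal LP solution to pay them.

## 2. PRESCRIBING THE OPTIMAL SOLUTIONS

We certify optimality by putting prices on the terminals. For a function $y$ and a set $X$ we write $y(X)=\sum_{v\in X}y(v)$.

Consider a graph in which no two terminals are adjacent, and prices $y:R\to\mathbb R_{\ge0}$ with $y(r)=0$. The *load* of a Steiner node $p$ is
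$$\mathrm{load}(p)=\sum_{v\in R\text{ adjacent to }p}\big(y(v)-c(pv)\big)^+ .$$
The prices are *admissible* if the load of each Steiner node is at most the cost of each edge at that node.

**Lemma 4.** *Let $y$ be admissible, and let $F$ be a tree directed towards one of its terminals $s$. Then $c(F)$ is at least the total price of the other terminals of $F$. If equality holds, then:*

*(i) $r$ is not one of those other terminals;*

*(ii) the edge leaving each Steiner node $p$ of $F$ costs $\mathrm{load}(p)$;*

*(iii) for each such $p$, every adjacent terminal $v$ with $y(v)>c(pv)$ is a child of $p$ in $F$.*

*Proof.* Let $e_u$ be the edge leaving node $u$. The parent of every terminal other than $s$ is a Steiner node. Hence
$$\sum_{\text{terminals }v\ne s}\big(c(e_v)-y(v)\big)+\sum_{\text{Steiner }p}c(e_p)\ \ge\ \sum_{\text{Steiner }p}\big(c(e_p)-\mathrm{load}(p)\big)\ \ge\ 0,$$
where all sums are over nodes of $F$. Equality in the first step requires (iii) and $y(v)\ge c(e_v)>0$ for all $v\ne s$, which gives (i). Equality in the second step is (ii). ∎

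By the constraints for singletons $U$, every solution of $k$-DCR then costs at least $y(R)$. Suppose that this value is attained and that $y$ is positive off the root. Then every optimal solution has two properties:

- Each non-root terminal is a source with total value exactly 1.
- The tree of each component in the support satisfies Lemma 4 with equality, and contains no terminal outside that component.

**The prescribed solutions.** Fix a depth $D$. For $0\le t<D$, let $I_t$ be a finite set of *slots*, where slot $i$ has a rational value $\xi_i\in(0,1)$. A *pattern* is a set $P\subseteq I_t$ with $\xi(P)=1$.

A *history* is a sequence $h=(i_0,\dots,i_{t-1})$ with $i_s\in I_s$ and length $|h|=t\le D$. We write $hi$ for $h$ followed by $i$. Every history is a prefix of itself.

A *type* $f$ assigns a pattern $f(h)\subseteq I_{|h|}$ to each history $h$ of length less than $D$. Every non-root terminal will have a type. It is *alive at* $(i_0,\dots,i_{t-1})$ if $i_s\notin f(i_0,\dots,i_{s-1})$ for all $s<t$.

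Let $K_{h,i}$ be the set of terminals alive at $h$ whose type has $i\in f(h)$. The solution $x^h$ gives value $\xi_i$ to the component with sources $K_{h,i}$ and sink $r$, for each slot $i\in I_{|h|}$. It is feasible for the terminals alive at $h$, because each of them is a source with total value 1. Contracting its $i$-th component leaves exactly the terminals alive at $hi$.

**Tags.** Let $H$ be a nonempty prefix-closed set of histories of length less than $D$. Let $Q$ be a set of typed terminals, called *tags*, and put $Q_{h,i}=Q\cap K_{h,i}$. We call $Q$ *rich* for $H$ if, for all $g,h\in H$ and $i,j\in I_{|h|}$:

(T1) the incidence vectors of the patterns $f(h)$ of the tags alive at $h$ span $\mathbb R^{I_{|h|}}$;

(T2) $Q_{h,i}\cap Q_{h,j}\ne\emptyset$;

(T3) if $g$ is not a prefix of $h$, some tag of $Q_{h,i}$ is not alive at $g$.

A slot set is *rigid* if it has two properties. First, the incidence vectors of its patterns span the whole space. Second, for any slots $i\ne j$, some pattern contains both, and some pattern contains $j$ but not $i$.

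**Lemma 5.** *If all $I_t$ are rigid, then any set containing a tag of every type is rich for every $H$. It has a subset of size $O(|H|^2m+|H|m^2)$ that is rich for $H$, where $m=\max_t|I_t|$.*

*Proof.* Every slot is avoided by some pattern. So every pattern is the value $f(h)$ of some type alive at $h$, which gives (T1) and (T2).

For (T3), let $g'$ be the longest common prefix of $g$ and $h$, and let $j$ be the slot following $g'$ in $g$. If $g'=h$, choose $f(h)$ to contain $i$ and $j$. Otherwise choose $f(h)\ni i$, and choose $f(g')$ to contain $j$ but not the slot following $g'$ in $h$. At all other proper prefixes of $h$, avoid the next slot of $h$. A tag of this type lies in $Q_{h,i}$ and is not alive at $g$.

For the size bound, keep at most $m$ tags for each instance of (T1), and one for each instance of (T2) or (T3). ∎

**Scripts.** Let $\mathcal S$ be a family of sets covering a ground set $Z$. Each set has a rational cost $\rho_S>0$, and each element has a rational length $\ell(v)>0$. The *star graph* $G_0$ has terminals $Z\cup\{r\}$ and one Steiner node for each $S\in\mathcal S$, its *center*. The center is joined to $r$ at cost $\rho_S$ and to each $v\in S$ at cost $\ell(v)$.

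A *script* on $H$ specifies, for each $h\in H$, a function $\theta_h:Z_h\to\mathbb R_{\ge0}$ and sets $B_{h,i}\subseteq Z_h$ for $i\in I_{|h|}$. Here $Z_h=Z$ for the empty history, and $Z_{hi}=Z_h\setminus B_{h,i}$. A *block* at $h$ is a set $B\subseteq S\cap Z_h$ with $\theta_h(B)=\rho_S$, for some $S\in\mathcal S$. We require:

(S1) for each $v\in Z_h$, the set $\{i:v\in B_{h,i}\}$ is a pattern;

(S2) $\theta_h(S\cap Z_h)\le\rho_S$ for all $S\in\mathcal S$;

(S3) each $B_{h,i}$ is a disjoint union of zero or more blocks.

Give each $v\in Z$ a type whose value at $h$ is the pattern in (S1) whenever $h\in H$ and $v\in Z_h$; its other values are arbitrary. By induction on $|h|$, we have $K_{h,i}\cap Z=B_{h,i}$ for all $h\in H$.

The next lemma is our main tool.

**Lemma 6.** [Realization Lemma] *Consider a script on $H$, where $\ell(v)>\rho_S$ whenever $v\in S$. Let $Q$ be a rich set of tags disjoint from $Z$, and let $\sigma>0$. There is an instance $G$ with terminals $R=\{r\}\cup Z\cup Q$ and $opt(G)\le opt(G_0)+\sigma$ such that the following holds for all $k\ge|R|$ and $g\in H$.*

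*After the terminals not alive at $g$ are merged into $r$, the unique optimal solution of $k$-DCR is $x^g$. Its $i$-th component is full and costs at least $\ell(B_{g,i})+\theta_g(B_{g,i})$. The trees for different pairs $(g,i)$ are edge-disjoint.*

*Proof.* Put $\gamma=D|R|$, and let $\delta>0$ be a small rational. For each $h\in H$ and $i\in I_{|h|}$ we build a tree $F_{h,i}$ on new Steiner nodes:

- A *hub* $p_{h,i}$ is joined to $r$ by a *root edge* of cost $\delta\gamma|Q_{h,i}|$.
- The hub is joined to each tag in $Q_{h,i}$ at cost $\delta(\gamma|R|+|h|)$.
- For each block $B\subseteq S$ of $B_{h,i}$, a new center is joined to the hub at cost $\rho_S$, and to each $v\in B$ at cost $\ell(v)$.

We also add a copy of $G_0$ whose centers are joined to one extra hub instead of $r$. This hub has a root edge of cost $\delta$.

Choose $\delta$ so that all root edges and tag edges together cost less than $\min\{\sigma,\min_S\rho_S\}$. Then $opt(G)\le opt(G_0)+\sigma$. Moreover, at every hub the root edge is strictly the cheapest edge.

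Fix $g\in H$ and merge the terminals not alive at $g$ into $r$. Set $y(v)=\ell(v)+\theta_g(v)$ on $Z_g$, and $y(v)=\delta(\gamma|R|+\gamma+|g|)$ on the alive tags.

*These prices are admissible.* By (S2), a center for $S$ has load at most $\rho_S$. This is the cost of the edge to its hub, and its other edges cost strictly more. The extra hub has load 0. The load of $p_{h,i}$ is $\delta(\gamma+|g|-|h|)$ times the number of alive tags in $Q_{h,i}$. There are three cases.

- If $h=g$, the load equals the cost of the root edge.
- If $g$ is a proper prefix of $h$, the load is strictly smaller, since $|g|<|h|$.
- Otherwise (T3) bounds the load by $\delta(\gamma+D)(|Q_{h,i}|-1)<\delta\gamma|Q_{h,i}|$.

*The solution $x^g$ is optimal.* By (S3) we have $c(F_{g,i})=y(K_{g,i})$. Hence $x^g$ costs exactly the sum of the prices, and the claimed bound on the cost of its components follows.

*It is the only optimum.* Let $F$ be the tree of a component in the support of any optimal solution. By Lemma 4(ii), every center in $F$ points to its hub, and every hub in $F$ is some $p_{g,i}$ and points to $r$ along its root edge. Since $F$ has a Steiner node, it contains a hub and $r$. By (i), $r$ is the sink.

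By (iii), all of $Q_{g,i}$ are children of $p_{g,i}$. So by (T2) there is only one hub in $F$. Thus $F$ is a subtree of one $F_{g,i}$, and it contains all of $Q_{g,i}$.

Let $\eta_i$ be the total value of the components that use hub $p_{g,i}$. For every alive tag, of type $f$, we get $\eta(f(g))=1=\xi(f(g))$. Now (T1) gives $\eta=\xi$.

Finally, each $v\in Z_g$ is a source with total value 1. It can only occur in the slots $i$ with $v\in B_{g,i}$, whose total value is also 1. So it occurs in every support component of those slots. Hence $F=F_{g,i}$ and the solution is $x^g$. ∎

## 3. ROUNDING THE LARGEST VARIABLE

We first treat the rule that picks the largest variable, since it shows the idea in its simplest form.

The optimum is essentially a star with leaves $z_0,\dots,z_{n-1}$ and edges of cost about 1. A small gadget covers $z_s$ fractionally, to extent $s/n$. The missing amounts form a staircase, which is covered by nested substars of value $1/n$ each. The smallest substar connects a single leaf at cost about 2. Once it is contracted, the next leaf is in the same position.

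Let $n=2^d$ with $d\ge1$, and write $s=\sum_{a=1}^d\beta_a(s)2^{d-a}$ in binary for $0\le s<n$. The ground set $Z$ consists of the $z_s$, of length $1+1/n$, and four elements $u_a,v_a,v_a',v_a''$ of length $2d+1$ for each *level* $a=1,\dots,d$. Let $J_a$ consist of $u_a$ and all elements of levels greater than $a$. The sets are
$$S_0=\{z_0,\dots,z_{n-1}\},\qquad W_a=\{u_a\}\cup\{z_s:\beta_a(s)=1\},$$
$$X_a=\{v_a,v_a'\}\cup J_a,\qquad Y_a=\{v_a,v_a''\},\qquad Y_a'=\{v_a',v_a''\}.$$
The set $X_a$ costs $2(d-a+1)$, and all others cost 1. The length condition of Lemma 6 holds. Since $S_0$, $X_1$ and $Y_1$ cover $Z$, we have $opt(G_0)\le n+O(d^2)$.

**Lemma 7.** *Let $0\le t<n$ and $Z'=Z\setminus\{z_0,\dots,z_{t-1}\}$. There are a function $\theta\ge0$ on $Z'$ satisfying (S2) and a list of at most $5n$ blocks, one of them $\{z_t\}$, such that every element of $Z'$ lies in exactly $n$ blocks of the list.*

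*Proof.* Set $\theta(z_t)=1$, $\theta(z_s)=0$ for $s>t$, and $\theta(u_a)=1-\beta_a(t)$. Define $\varphi_{d+1}=0$ and $\varphi_a=(\theta(u_a)+\varphi_{a+1})/2\in[0,1]$. Put
$$\theta(v_a)=\theta(v_a')=1-\varphi_a,\qquad\theta(v_a'')=\varphi_a .$$
Each of $S_0\cap Z'$, $W_a\cap Z'$, $Y_a$ and $Y_a'$ has $\theta$-value 1.

We claim that $\theta(J_a)=2(d-a)+2\varphi_a$. This is clear for $a=d$. For $a<d$, by downward induction,
$$\theta(J_a)=\theta(u_a)+(2-\varphi_{a+1})+\theta(J_{a+1})=2(d-a)+\theta(u_a)+\varphi_{a+1}=2(d-a)+2\varphi_a .$$
Hence $\theta(X_a)=2(d-a+1)$, and (S2) holds with equality for every set.

The list contains $\{z_t,\dots,z_s\}$ for $s=t,\dots,n-1$, and $n/2^a$ copies of each of $W_a\cap Z'$, $X_a$, $Y_a$, $Y_a'$. These are $(n-t)+4(n-1)\le5n$ blocks.

The element $z_s$ lies in $n-s$ of the intervals and in $s$ copies of the sets $W_a\cap Z'$. An element of level $a$ lies in $X_1,\dots,X_{a-1}$ and in exactly two of the four sets of level $a$. It is therefore covered $n(1-2^{1-a})+2n/2^a=n$ times. ∎

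We now choose the slots. Let $N$ be even, and let $M$ be 1 or even. Take $D=n$. Every $I_t$ consists of $M$ slots of the first kind, of value $1/(nM)$, and $(5n-1)N$ slots of the second kind, of value $1/(nN)$.

For each history of length less than $n$ we designate a *trap*. This is the set of slots of the first kind or, if $M=N$, any set of $M$ slots. Let $H$ consist of the histories of length less than $n$ in which every slot was taken from the trap at that time.

**Lemma 8.** *These slot sets are rigid. For any choice of traps there is a script on $H$ with the following property. In the instance of Lemma 6 with $\sigma=1$, a run whose first $n$ choices lie in the traps costs at least $(2-O(d^2/n))\,opt$.*

*Proof.* We obtain a pattern by taking none, all, or (for even $M$) any half of the slots of the first kind, together with any $nN$, $(n-1)N$ or $(n-\frac12)N$ slots of the second kind, respectively. These patterns satisfy the condition on pairs of slots.

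Consider a vector orthogonal to all of them. Exchanging two slots of the same kind shows that it is constant on each kind. A pattern with no slot of the first kind shows that it vanishes on the second kind. It then vanishes on the first kind too. So the slot set is rigid.

At $h\in H$, apply Lemma 7 with $t=|h|$, and pad the list with empty sets to length $5n$. Put $B_{h,i}=\{z_t\}$ for the slots $i$ of the trap. Split the other slots into $5n-1$ groups of $N$, and assign one of the remaining list entries to all slots of each group. The trap and each group have total value $1/n$, so (S1) holds. A step into the trap removes only $z_t$ from $Z_h$, so Lemma 7 applies again at the next step. This defines a script.

By Lemma 6, each trap component costs at least $\ell(z_t)+1>2$, and $opt\le n+O(d^2)$. ∎

**Theorem 9.** *The rule that picks a component of largest LP value has ratio at least $2-O(k^{-1/3}\log^2k)$, however ties are broken.*

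*Proof.* Take $M=1$ and $N=2$. The trap is a single slot, whose value is twice that of any other. We have $|H|=n$ and $|I_t|<10n$, so Lemma 5 gives a rich set of $O(n^3)$ tags. Choose $n$ to be a power of two of order $k^{1/3}$ with $|R|\le k$. By Lemma 6, the rule picks the trap in each of the first $n$ iterations. The claim follows from Lemma 8. ∎

## 4. GENERAL RULES

For randomized rules we arrange that each choice lies in the trap with probability at least $1-1/n^2$. Then the first $n$ choices all do so with probability at least $1-1/n$. By Lemma 8, the ratio is at least $2-O(d^2/n)$ for all $k\ge|R|$. In the next two proofs, $n$ is fixed so that this bound is at least $2-\varepsilon$.

**Proof of Theorem 1(b).** Let $\psi(x)=\omega(x)/x$. Suppose that $\psi$ were bounded above and away from zero on the points $1/(2nq)$, $q=1,2,\dots$. Consecutive points differ by a factor of at most 2, and on $[1/(2n),1]$ the function $\omega$ lies between its two end values. By monotonicity, $\psi$ would be bounded above and away from zero on all of $(0,1]$, contrary to the assumption.

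Hence there are even integers $M,N$ with
$$\psi\Big(\frac1{nM}\Big)\ge5n^3\,\psi\Big(\frac1{nN}\Big).$$
Let the traps be the slots of the first kind, and use one tag of every type. The trap has total weight $\psi(1/(nM))/n$. The other slots have total weight $(5n-1)\psi(1/(nN))/n$. So each choice misses the trap with probability at most $1/n^2$. ∎

An oblivious rule could try to recognize the trap from the way the components intersect. To prevent this, we fix everything the rule will see before deciding where the traps are.

**Proof of Theorem 2.** We may assume that $b$ is a positive integer. Take $M=N=2^{bn^2}$. Let $R$ consist of $r$ and $|Z|+1$ terminals of every type. This determines all the solutions $x^h$, and $k_0:=|R|$ depends only on $b$ and $n$.

Fix $k\ge k_0$ and a rule. For a history $h$ of length less than $n$, suppose that the rule has seen the solutions $x^g$ for all prefixes $g$ of $h$ and has made the choices $h$. Let $\pi_i$ be the probability that it now picks slot $i$. (If the rule never makes the choices $h$, use any trap at $h$.)

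At most $M$ slots have $\pi_i\ge1/M$, and we choose a trap that contains them all. The slots outside the trap have total probability at most
$$\frac1{\log_2M}\sum_i\pi_i\log_2\frac1{\pi_i}\ \le\ \frac1{n^2}.$$

Now take the script of Lemma 8 for these traps. Identify the elements of $Z$ with distinct terminals of $R$ that have the required types. The remaining non-root terminals include every type, so they form a rich set of tags. On the instance of Lemma 6, the rule sees exactly the solutions $x^h$ for as long as its history lies in $H$. Being oblivious, it chooses with the probabilities above. ∎

### 4.1 Upper Bounds

Let $T$ be a minimum terminal spanning tree. Let $br_T(C)$ be the largest cost of a set of edges that can be deleted from $T$, keeping it connected, once the terminals of $C$ are merged. We use three facts from [2, Lemmas 6–8].

(F1) $c(T)\le2L$.

(F2) Let $w(u,v)$ be the largest cost on the $u$-$v$ path in $T$. The terminals of $C$ have a spanning tree of $w$-weight $br_T(C)$.

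(F3) (Bridge Lemma) Every feasible $x$ satisfies $\sum_Cx_C\,br_T(C)\ge c(T)$.

The proof of the next lemma combines known ingredients: the equivalence with Warme's subtour LP [19, 16], and a dual certificate in the spirit of the gainless tree formulation [17]. We include the details.

**Lemma 10.** *If $x$ is optimal and $x_C>0$, then $c(C)\le br_T(C)$.*

*Proof.* Write $\mathrm{rk}(K)=(|K|-1)^+$. The subtour LP has a variable $z_K\ge0$ for each terminal set with $2\le|K|\le k$. It minimizes $\sum_Kc(K)z_K$ subject to
$$\sum_Kz_K\,\mathrm{rk}(K\cap U)\le|U|-1\qquad\forall\,\emptyset\ne U\subseteq R,$$
with equality for $U=R$.

*Its value is at least $L$.* Given a feasible $z$, put $\kappa(v)=\sum_{K\ni v}z_K-1$ for $v\ne r$, and $\kappa(r)=\sum_{K\ni r}z_K$. The equation gives $\kappa(R)=\sum_Kz_K$. For $\emptyset\ne U\subsetneq R$, subtracting the constraint for $R\setminus U$ from the equation gives $\sum_{K\subseteq U}z_K\le\kappa(U)$.

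By Hall's theorem, each $z_K$ can be split among sinks in $K$ so that each $v$ is a sink with total value $\kappa(v)$. Then each $v\ne r$ is a source with total value 1. So a nonempty $U\subseteq R\setminus\{r\}$ is crossed with value $|U|-\sum_Kz_K\,\mathrm{rk}(K\cap U)\ge1$. We have obtained a solution of $k$-DCR of the same cost.

*The dual gives an ultrametric.* Take an optimal dual solution, consisting of $\mu\in\mathbb R$ and $\alpha_U\ge0$ for $U\subsetneq R$. The quantity
$$\mu\,\mathrm{rk}(K)-\sum_U\alpha_U\,\mathrm{rk}(K\cap U)\tag{1}$$
is at most $c(K)$ for $|K|\le k$. For $K=R$ it is the dual objective, hence at least $L$. Since $\mathrm{rk}(K\cap\cdot)$ is supermodular, standard uncrossing lets us assume that $\alpha$ has laminar support.

For $u\ne v$ define $\Delta(u,v)=\mu-\sum_{U\supseteq\{u,v\}}\alpha_U$. By laminarity, $\Delta(u,v)\le\max\{\Delta(u,s),\Delta(s,v)\}$. Also by laminarity, every $K$ has a spanning tree with $\mathrm{rk}(K\cap U)$ edges inside each $U$ of the support, and no spanning tree has more. So (1) equals $\mathrm{mst}_\Delta(K)$, the minimum $\Delta$-weight of a spanning tree on $K$.

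For $\tau\ge0$, the relation $\Delta\le\tau$ partitions $R$ into classes. Let $\nu_\tau(K)$ be the number of classes meeting $K$. With $\Delta^+=\max\{\Delta,0\}$,
$$\mathrm{mst}_{\Delta^+}(K)=\int_0^\infty(\nu_\tau(K)-1)\,d\tau .$$
Let $K'\subseteq K$ contain one terminal from each class for $\tau=0$ that meets $K$. For $|K|\le k$ we get $\mathrm{mst}_{\Delta^+}(K)=\mathrm{mst}_\Delta(K')\le c(K')\le c(K)$.

*Comparison with $x$.* Adding the cut constraints of the classes not containing $r$ gives $\sum_Cx_C(\nu_\tau(C)-1)\ge\nu_\tau(R)-1$. Therefore
$$L=\sum_Cx_Cc(C)\ \ge\ \sum_Cx_C\,\mathrm{mst}_{\Delta^+}(C)\ \ge\ \mathrm{mst}_{\Delta^+}(R)\ \ge\ L .$$
So $c(C)=\mathrm{mst}_{\Delta^+}(C)$ on the support of $x$. Finally, $\Delta^+\le c$ on the edges of $T$, and the ultrametric inequality gives $\Delta^+\le w$ on all pairs. The claim follows from (F2). ∎

Contracting $C$ lowers the cost of a minimum terminal spanning tree by at least $br_T(C)$. Summing over the iterations gives the following.

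**Corollary 11.** *Every run of every rule costs at most $c(T)\le2\,opt$.*

**Proof of Theorem 1(a).** Optimal solutions have values at most 1. Scale $\omega$ so that $x\le\omega(x)\le\lambda x$. Let $L$ be the initial LP value; contractions do not increase the LP value.

Consider an iteration in which the minimum terminal spanning tree $T$ costs $\tau$. Then $\sum_C\omega(x_C)c(C)\le\lambda L$. By Lemma 10 and (F3),
$$\sum_C\omega(x_C)\big(br_T(C)-c(C)\big)\ \ge\ \sum_Cx_C\big(br_T(C)-c(C)\big)\ \ge\ (\tau-L)^+ .$$
Hence the sampled component satisfies
$$E[c(C)]\le\phi(\tau)\,E[br_T(C)],\qquad\text{where }\phi(\tau)=\frac{\lambda L}{\lambda L+(\tau-L)^+}.$$
Since $\phi$ is nonincreasing, the right-hand side is at most the expected decrease of $\int_0^\tau\phi$. By (F1), the total expected cost is at most
$$\int_0^{2L}\phi(\tau)\,d\tau=\big(1+\lambda\ln(1+1/\lambda)\big)L.\qquad∎$$

## 5. QUASI-BIPARTITE GRAPHS

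In this section every choice has to be bad. The optimum will consist of stars with four non-root terminals. We arrange that after any $t\le3$ choices, no star in the graph has more than $4-t$ such terminals left.

Fix $m\ge1$ and let $D=3$. The set $I_t$ has $(4-t)m+1$ slots, each of value $1/(m+1)$. The patterns are its subsets of size $m+1$. Since $2\le m+1<|I_t|$, these slot sets are rigid.

A *sunflower* in $I_t$ is an ordered list of $4-t$ patterns that share one slot, the *kernel*, and partition the remaining slots. In particular, a sunflower covers $I_t$.

Let $Z$ contain $N$ elements of every type, where $N$ is a sufficiently divisible integer. Let $\mathcal S$ consist of all nonempty $S\subseteq Z$ such that

> for every history $h$ with $|h|\le3$, at most $4-|h|$ elements of $S$ are alive at $h$.

All sets cost 1, and all elements have the same length $\ell\ge1$. Let $H$ be the set of all histories of length at most 2. Let $Z_h$ be the set of elements alive at $h$. Put $B_{h,i}=K_{h,i}\cap Z$ and $\theta_h\equiv1/(4-|h|)$.

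Conditions (S1) and (S2) hold by definition. The next lemma gives (S3), and also a cheap integral solution.

**Lemma 12.** *Each $B_{h,i}$ can be partitioned into sets of $\mathcal S$ of size $4-|h|$. Moreover, $Z$ can be partitioned into sets of $\mathcal S$ of size 4.*

*Proof.* Fix $h$ and $i$, and let $q=4-|h|$. We draw a random $q$-tuple of types by going through the histories $g\in H$ in order of increasing length.

- If exactly $4-|g|$ members of the tuple are alive at $g$, their patterns at $g$ form a uniformly random sunflower. If $g=h$, we condition its kernel to be $i$.
- Every other pattern at $g$ is drawn uniformly. If $g$ is a proper prefix of $h$, we condition it to avoid the next slot of $h$.

The first case never occurs at a proper prefix $g$ of $h$, since there $q<4-|g|$. So all members are alive at $h$, and their patterns at $h$ all contain $i$.

By induction, at most $4-|g|$ members are alive at any history $g$. Indeed, whenever this bound is attained at some $g\in H$, their patterns cover all slots, so each next step removes at least one member.

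The types occurring in $B_{h,i}$ form a product set, with one factor for each $g\in H$. Conditioned on everything drawn at earlier histories, each member's pattern at $g$ is uniform in that factor. Hence each member is uniformly distributed over the types occurring in $B_{h,i}$.

Take $\Pr[\text{tuple}]\cdot|B_{h,i}|/q$ copies of each possible tuple. The probabilities are rational and do not depend on $N$, so these numbers are integers for suitable $N$. Each type occurring in $B_{h,i}$ then appears exactly $N$ times. Replacing its appearances by its $N$ elements gives the partition.

For $Z$, use the same argument with four members and no conditioning. ∎

**Proof of Theorem 3.** For (a), take the star graph $G_0$ with $\ell=1$, and let $k>|Z|$. At $h\in H$, the prices $1+\theta_h$ are admissible by (S2). By Lemma 12, the $i$-th component of $x^h$ can be realized by stars that meet only in $r$, at a cost equal to its price. So $x^h$ is optimal.

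It is also an extreme point. All singleton constraints are tight, and by rigidity they determine the values on its support. We let Step (1a) return $x^h$. By Lemma 4(iii), a center used by the chosen component has no alive neighbor afterwards, so its edges are not used again.

For (b), take $\ell=1+1/m$ and apply Lemma 6, with one additional tag of every type and with $\sigma=1/m$. Then $x^h$ is the unique optimum at each $h\in H$. The root edges and tag edges cost less than $\sigma$ in total, and contracting them leaves a quasi-bipartite graph.

In both cases, consider any run. Let $n_t$ be the number of elements of $Z$ left after $t$ iterations. For $t\le2$,
$$n_{t+1}=\Big(1-\frac{m+1}{(4-t)m+1}\Big)n_t ,$$
so $n_t/n_0\to(4-t)/4$ as $m\to\infty$. The component that removes these $n_t-n_{t+1}$ elements costs at least $\ell+\frac1{4-t}$ for each of them.

After three iterations, every center has at most one alive neighbor in $Z$. The prices $\ell+1$ on the alive elements of $Z$, and 0 on all other terminals, are then admissible. By Lemma 4, any completion costs at least $(\ell+1)n_3$. Altogether the run costs at least
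$$\ell n_0+\sum_{t=0}^2\frac{n_t-n_{t+1}}{4-t}+n_3=\Big(1+\frac14\Big(\frac14+\frac13+\frac12+1\Big)+o(1)\Big)n_0=\Big(\frac{73}{48}+o(1)\Big)n_0 .$$
By Lemma 12, $opt\le(\frac54+o(1))n_0$. The quotient tends to $73/60$ as $m\to\infty$. ∎

Two questions remain open. The first is the exact ratio of proportional sampling on general graphs. The second is the behavior of deterministic oblivious rules for small fixed $k$, about which our bounds say little.
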